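# An Elementary Proof of the Implicit Smoothing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralph and Xu showed that, under a nonsingularity condition, smoothing a locally Lipschitz system $F(y,z)=0$ smooths its implicit function, and they bounded the resulting Clarke generalized Jacobians up to plenary hulls. We prove this by classical calculus, under the same assumptions and without the plenary hulls. Their results for piecewise smooth systems with consistent smoothings follow quickly. Two B-subdifferential inclusions that they state without a consistency assumption are false in general. We give counterexamples, and we prove both inclusions for piecewise smooth systems when strong Jacobian consistency holds near the point.

**Key Words.** Implicit functions, smoothing, Clarke generalized Jacobian, B-subdifferential, Jacobian consistency, piecewise smooth functions.

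## 1. Introduction

Equilibrium constraints and lower-level optimality conditions often take the form

$$F(y,z)=0,\qquad F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n\ \text{locally Lipschitz}. \tag{1}$$

To use derivatives, one replaces $F$ by a function $\hat F(y,z,\epsilon)$ that is smooth for $\epsilon\ne0$ and solves

$$\hat F(y,z,\epsilon)=0. \tag{2}$$

Ralph and Xu (Ref. 1, Theorems 3.2 and 3.3) proved that, if the $y$-blocks of the generalized Jacobian of $\hat F$ are nonsingular, then the local solution $\hat y(z,\epsilon)$ of (2) is a smoothing of the local solution $y(z)$ of (1). They also bounded the generalized Jacobians of both solutions in terms of $\hat F$. We call this the implicit smoothing theorem. This paper has two aims.

(a) In Sections 2 and 3, we prove the theorem with its plenary hulls removed. The proof uses only integration of continuous functions, compactness, and the classical implicit function theorem. Not even the Rademacher theorem is needed.

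(b) In Section 4, we settle the refinements for piecewise smooth $F$. We prove Theorem 4.1(b), Theorem 4.1(c), and Theorem 4.2 of Ref. 1, the first and last under fewer assumptions. Theorem 4.1(a) of Ref. 1 is false as stated. We disprove it, and then prove it under strong Jacobian consistency near the point.

The argument of Ref. 1 has three nonsmooth steps. It inverts the map $(y,z,\epsilon)\mapsto(\hat F,z,\epsilon)$ by the Clarke inverse function theorem (Ref. 2). It computes the B-subdifferential of the inverse. It then restricts to subspaces using generalized directional derivatives, which brings in the plenary hulls. Fabian, Hiriart-Urruty, and Pauwels (Ref. 3) and Behr and Dolzmann (Ref. 4) have since studied the generalized Jacobian of an inverse, but a proof based on their results still needs the first and third steps. The implicit calculus of Ref. 5 assumes path differentiability, which is not assumed here.

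We avoid all three steps by differentiating (2) only where $\epsilon\neq0$. One averaging lemma then recovers what happens at $\epsilon=0$.

The individual devices have precedents. Solving an equation by minimizing its residual is the method of Ref. 2. Studying a Lipschitz map through the Jacobians of $C^1$ approximations is the idea of Warga's derivate containers (Ref. 6). The equality in Lemma 2.1 is a special case of the insensitivity of the Clarke Jacobian to null sets (Refs. 6–7), and integration over small cubes is a known tool for such questions (see Refs. 7–8). Limits of classical implicit derivatives are used for a particular barrier smoothing in Ref. 9. Our contribution in (a) is to reduce the whole theorem to elementary forms of these devices.

We use the following notation. For $G$ Lipschitz near $x$, the B-subdifferential $\partial_BG(x)$ is the set of limits of $\nabla G(x_k)$, where $x_k\to x$ and $G$ is differentiable at $x_k$. The Clarke Jacobian is $\partial G(x)=\operatorname{conv}\partial_BG(x)$. Both mappings are locally bounded and have closed graphs. The projection $\pi_x$ keeps the columns belonging to the variable $x$. Jacobians of $\hat F$ are written $[M,N,b]$, with blocks corresponding to $y,z,\epsilon$. The plenary hull of a set $\mathcal A$ of matrices is $\{A:Aa\in\mathcal Aa\text{ for all }a\}$; it contains $\mathcal A$.

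## 2. Preliminaries

**Definition 2.1** (Ref. 1). A function $G(x,\epsilon)$, with $\epsilon$ real, is a *smoothing* of $g=G(\cdot,0)$ if it is Lipschitz near each point $(x,0)$ of its open domain and is $C^1$ where $\epsilon\ne0$.

For a smoothing $G$, let $\partial_SG(x,0)$ be the set of limits of $\nabla G(x_k,\epsilon_k)$ with $(x_k,\epsilon_k)\to(x,0)$ and $\epsilon_k\neq0$. This is a nonempty compact subset of $\partial_BG(x,0)$.

**Lemma 2.1.** If $G$ is a smoothing of $g$ near $x\in\mathbb R^p$, then

$$\partial G(x,0)=\operatorname{conv}\partial_SG(x,0),\qquad \partial g(x)\subset\pi_x\partial G(x,0).$$

**Proof.** Suppose that a $C^1$ function $h$ is within $\delta$ of an affine function $\ell$ on a coordinate cube of side $r$. Integrating between opposite faces shows that the mean of $\nabla h$ over the cube differs from $\nabla\ell$ by at most $2\delta/r$ in each column.

Fix $\eta>0$, and let $K$ be the closed $\eta$-neighborhood of $\operatorname{conv}\partial_SG(x,0)$. It is compact and convex. Since $\nabla G$ is bounded near $(x,0)$, we have $\nabla G\in K$ at all nearby points with $\epsilon\ne0$. Let $x'$ be near $x$, and let $r\downarrow0$.

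If $G$ is differentiable at $(x',0)$, take $h=G$ on the cube $(x',r)+[0,r]^{p+1}$, and let $\ell$ be the linearization of $G$ at $(x',0)$. Then $\delta=o(r)$ and the means lie in $K$, so $\nabla G(x',0)\in K$.

If $g$ is differentiable at $x'$, take $h=G(\cdot,r^2)=g+O(r^2)$ on $x'+[0,r]^p$, and let $\ell$ be the linearization of $g$ at $x'$. Again $\delta=o(r)$, so $\nabla g(x')\in\pi_xK$.

Hence $\partial G(x,0)\subset K$ and $\partial g(x)\subset\pi_xK$. Let $\eta\downarrow0$ and recall that $\partial_SG(x,0)\subset\partial G(x,0)$. □

## 3. Locally Lipschitz Systems

The following is the hypothesis of Ref. 1, Theorems 3.2 and 3.3.

**(A)** $\hat F$ is a smoothing of $F$, $F(\bar y,\bar z)=0$, and every matrix in $\pi_y\partial\hat F(\bar y,\bar z,0)$ is nonsingular.

**Theorem 3.1.** Under (A), there are open balls $Y,Z,\mathcal E$ about $\bar y,\bar z,0$ with the following properties.

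(a) All matrices in $\pi_y\partial\hat F$ are nonsingular on $Y\times Z\times\mathcal E$. For $(z,\epsilon)\in Z\times\mathcal E$, equation (2) has exactly one solution $\hat y(z,\epsilon)$ in $Y$. In particular, $y(z):=\hat y(z,0)$ is the only solution of (1) in $Y$, and $y(\bar z)=\bar y$.

(b) The function $\hat y$ is Lipschitz on $Z\times\mathcal E$ and is $C^1$ where $\epsilon\neq0$.

(c) For every $z\in Z$,

$$\partial y(z)\subset\pi_z\partial\hat y(z,0), \tag{3}$$

$$\partial\hat y(z,0)\subset\operatorname{conv}\{-M^{-1}[N,b]:[M,N,b]\in\partial_B\hat F(y(z),z,0)\}, \tag{4}$$

$$\pi_z\partial\hat y(z,0)\subset\operatorname{conv}\{-M^{-1}N:[M,N,b]\in\partial_B\hat F(y(z),z,0)\}. \tag{5}$$

**Proof.** Part (a). Write $w=(z,\epsilon)$. By (A), the set $\pi_y\partial\hat F(\bar y,\bar z,0)$ has a compact convex neighborhood $C$ of nonsingular matrices. Take $c>0$ with $\|Mv\|\ge c\|v\|$ for all $M\in C$ and all $v$.

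Choose $Y$, of radius $r$, and $W=Z\times\mathcal E$ so that, on a neighborhood of $\operatorname{cl}Y\times W$, the function $\hat F$ is $L$-Lipschitz and $\nabla_y\hat F\in C$ wherever $\hat F$ is differentiable. Then $\pi_y\partial\hat F\subset C$ there. Shrink $W$ so that $\|\hat F(\bar y,w)\|<cr/2$ on $W$.

For $\epsilon\ne0$, the mean of $\nabla_y\hat F(\cdot,w)$ along a segment in $\operatorname{cl}Y$ lies in $C$. Therefore

$$\|\hat F(y,w)-\hat F(y',w)\|\ge c\|y-y'\|,\qquad y,y'\in\operatorname{cl}Y. \tag{6}$$

By continuity, (6) also holds for $\epsilon=0$. It gives uniqueness, and it gives $\|\hat F(\cdot,w)\|>cr/2$ on the boundary of $Y$.

Thus $\|\hat F(\cdot,w)\|^2$ attains its minimum over $\operatorname{cl}Y$ inside $Y$. For $\epsilon\neq0$, the minimizer satisfies $(\nabla_y\hat F)^T\hat F=0$, so it solves (2). A cluster point of these solutions as $\epsilon\to0$ solves (2) for $\epsilon=0$, and it cannot lie on the boundary.

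Part (b). By (6),

$$c\|\hat y(w)-\hat y(w')\|\le\|\hat F(\hat y(w'),w)\|=\|\hat F(\hat y(w'),w)-\hat F(\hat y(w'),w')\|\le L\|w-w'\|.$$

Where $\epsilon\ne0$, the classical implicit function theorem shows that $\hat y$ is $C^1$, with

$$\nabla\hat y(w)=-M^{-1}[N,b],\qquad [M,N,b]=\nabla\hat F(\hat y(w),w). \tag{7}$$

Part (c). In (7), the matrices $[M,N,b]$ are bounded and $M\in C$. Passing to convergent subsequences gives

$$\partial_S\hat y(z,0)\subset\{-M^{-1}[N,b]:[M,N,b]\in\partial_B\hat F(y(z),z,0)\}. \tag{8}$$

Lemma 2.1, applied to $\hat y$, now gives (3) and (4). Projecting (4) gives (5). □

Parts (a) and (b) contain Ref. 1, Theorem 3.2. Enlarging the right sides of (3)–(5) to their plenary hulls gives Ref. 1, Theorem 3.3. The implicit smoothing theorem is therefore proved.

## 4. Piecewise Smooth Systems

We keep (A) and the notation of Theorem 3.1. Fix $z\in Z$, put $x=(y(z),z)$, and write

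$$R(\mathcal A)=\{-M^{-1}N:[M,N]\in\mathcal A\}.$$

Following Ref. 1, *strong Jacobian consistency* at $x$ means $\pi_x\partial_B\hat F(x,0)\subset\partial F(x)$. *Strong B-subdifferential consistency* at $x$ means $\pi_x\partial_B\hat F(x,0)=\partial_BF(x)$.

### 4.1. Consistent Smoothings

A sequence $(z_k,\epsilon_k)$ has a subsequence on which $\epsilon_k$ is never zero or is always zero. Hence (8) implies

$$\pi_z\partial_B\hat y(z,0)\subset R(\pi_x\partial_B\hat F(x,0))\cup\partial_By(z). \tag{9}$$

Our first result contains Ref. 1, Theorem 4.1(b), and does not need piecewise smoothness.

**Proposition 4.1.** Under (A), both $\partial_By(z)$ and $\pi_z\partial_B\hat y(z,0)$ lie in $R(\pi_x\partial\hat F(x,0))$. If strong Jacobian consistency holds at $x$, this set equals $R(\partial F(x))$.

**Proof.** By (9), it suffices to consider $\partial_By(z)$. Suppose that $V=\nabla y(z')$ exists, and put

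$$G(u,\epsilon)=\hat F(y(z')+Vu,\ z'+u,\ \epsilon).$$

Since $F$ is Lipschitz and vanishes on the graph of $y$, we have $G(u,0)=o(\|u\|)$. By Lemma 2.1, $0\in\pi_u\operatorname{conv}\partial_SG(0,0)$. The chain rule at points with $\epsilon\ne0$ then gives $MV+N=0$ for some $[M,N]\in\pi_x\partial\hat F(y(z'),z',0)$. Letting $z'\to z$ proves the first claim. Under consistency, Lemma 2.1 gives $\pi_x\partial\hat F(x,0)=\partial F(x)$, which proves the second. □

A continuous function $g$ is *piecewise smooth*, or $PC^1$, on an open set if it is a selection of finitely many $C^1$ functions $g^i$ there. The next fact is standard (see Ref. 10, Lemma 2). We include a proof.

**Lemma 4.1.** Let $g$ be $PC^1$ near $a$. Put $U_i=\operatorname{int}\{g=g^i\}$ and $I=\{i:a\in\operatorname{cl}U_i\}$. Then $g$ is a selection of $\{g^i:i\in I\}$ near $a$, and $\partial_Bg(a)=\{\nabla g^i(a):i\in I\}$.

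**Proof.** The finitely many relatively closed sets $\{g=g^i\}$ cover an open neighborhood of $a$, so $\bigcup_iU_i$ is dense in it. Hence the sets $\operatorname{cl}U_i$, $i\in I$, cover a smaller neighborhood. This proves the first claim.

Let $g$ be differentiable at $a'$ near $a$. For each direction $d$, some $g^i$ with $i\in I$ agrees with $g$ along a sequence $a'+t_kd$, $t_k\downarrow0$. Thus $\nabla g(a')d=\nabla g^i(a')d$. A real vector space is not a finite union of proper subspaces, so $\nabla g(a')=\nabla g^i(a')$ for some $i\in I$. Taking limits gives one inclusion. Approaching $a$ within $U_i$ gives the other. □

**Theorem 4.1.** Assume (A), let $F$ be $PC^1$, and let strong B-subdifferential consistency hold at $x$. Then $\partial_BF(x)$ is a singleton, and

$$\partial_By(z)=\pi_z\partial_B\hat y(z,0)=R(\partial_BF(x)). \tag{10}$$

**Proof.** The set $\partial_BF(x)$ is finite by Lemma 4.1. Center disjoint open balls at its elements. By consistency, $\nabla_x\hat F$ maps a small half-ball $\{\epsilon>0\}$ about $(x,0)$ into their union. The half-ball is connected, so its image lies in a single ball, with center $A$, say. Thus $A$ is the only limit of $\nabla_x\hat F$ at $(x,0)$ from this side.

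Lemma 2.1, applied to $\hat F(\cdot,|\epsilon|)$, gives $\partial F(x)\subset\{A\}$. Hence $\pi_x\partial_B\hat F(x,0)=\partial_BF(x)=\{A\}$. By (3) and (5), the first two sets in (10) lie in the singleton $R(\{A\})$. Both are nonempty, the first by the Rademacher theorem. □

This proves Ref. 1, Theorem 4.1(c). Applied at each $z\in Z$, it also proves Ref. 1, Theorem 4.2, where consistency is assumed without restriction to a point. The essential index consistency assumed there is not needed.

### 4.2. Two B-Subdifferential Inclusions

Theorem 4.1(a) of Ref. 1 asserts that, under (A), every smoothing of a $PC^1$ function satisfies

$$\partial_By(z)\subset\pi_z\partial_B\hat y(z,0)\subset R(\pi_x\partial_B\hat F(x,0)). \tag{11}$$

Each inclusion can fail, even for $F(y,z)=y$. In both examples below, $m=1$, $n=4$, $(\bar y,\bar z)=(0,0)$, and $\mathbb R^4$ is identified with $\mathbb C^2$.

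For $\epsilon\ne0$, put $t=-\log_2|\epsilon|$. Let $k$ be an even integer nearest to $t$, and let $l$ be an odd integer nearest to $t$. Define

$$h(z,\epsilon)=|\epsilon|\left(\cos^2(\pi t/2)\,e^{\mathrm i2^kz},\ \sin^2(\pi t/2)\,e^{\mathrm i2^lz}\right),\qquad h(z,0)=0.$$

Where $k$ or $l$ jumps, the corresponding coefficient has a double zero. So $h$ is $C^1$ for $\epsilon\neq0$. We have $|\epsilon|2^k,|\epsilon|2^l\in[1/2,2]$ and $|\epsilon\,dt/d\epsilon|=1/\ln2$. It follows that $h$ is Lipschitz and that

$$|\epsilon|/2\le\|h(z,\epsilon)\|\le|\epsilon|,\qquad\|\nabla_zh(z,\epsilon)\|\ge1/3\qquad(\epsilon\ne0). \tag{12}$$

**Example 4.1.** Let $\hat F(y,z,\epsilon)=y-h(z,\epsilon)$. Then (A) holds, $\hat y=h$, and $\partial_By(z)=\{0\}$. Since $h$ is even in $\epsilon$ and $\|h\|\ge|\epsilon|/2$, it is not differentiable at any point $(z,0)$. By (12), every element of $\pi_z\partial_B\hat y(z,0)$ has norm at least $1/3$. The first inclusion in (11) fails.

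**Example 4.2.** Put $\rho=(\|u\|^2+\epsilon^2)^{1/2}$, and let

$$\varphi(u,\epsilon)=u+|\epsilon|u/\rho,\qquad\varphi(0,0)=0,\qquad\hat F(y,z,\epsilon)=\varphi(y-h(z,\epsilon^2),\epsilon).$$

The function $\varphi$ is continuous, and it is $C^1$ with bounded derivative for $\epsilon\ne0$. Thus $\hat F$ is a smoothing of $F(y,z)=y$. The solution of (2) is $\hat y(z,\epsilon)=h(z,\epsilon^2)=O(\epsilon^2)$. It has derivative zero at every $(z,0)$, so $0\in\pi_z\partial_B\hat y(z,0)$.

However, $\varphi$ is not differentiable at any $(u,0)$. For $u\ne0$, its one-sided $\epsilon$-derivatives are $\pm u/\|u\|$. At the origin, differentiability fails because $\varphi$ is positively homogeneous of degree one and is not linear. Since $\varphi(u,\epsilon)=\hat F(u+h(z,\epsilon^2),z,\epsilon)$, the function $\hat F$ is not differentiable at any point with $\epsilon=0$. For $\epsilon\ne0$, its Jacobian satisfies

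$$M=I+(|\epsilon|/\rho)(I-uu^T/\rho^2)\succeq I,\qquad -M^{-1}N=\nabla_zh(z,\epsilon^2),$$

where $u=y-h(z,\epsilon^2)$. Hence (A) holds, and every element of $R(\pi_x\partial_B\hat F(x,0))$ has norm at least $1/3$. The second inclusion in (11) fails.

Consistency on a neighborhood rules out both failures.

**Proposition 4.2.** Assume (A), let $F$ be $PC^1$, and let strong Jacobian consistency hold at every point near $x$. Then (11) holds.

**Proof.** Take $U_i$ and $I$ from Lemma 4.1, applied to $F$ at $x$, and let $i\in I$. For $x'\in U_i$ near $x$, consistency gives $\pi_x\partial_B\hat F(x',0)=\{\nabla F^i(x')\}$. Hence $\nabla F^i(x)\in\pi_x\partial_B\hat F(x,0)$. In particular, its $y$-block is nonsingular. The equation $F^i=0$ therefore has a locally unique $C^1$ solution $y^i$ through $x$, and

$$\nabla y^i(z)\in R(\pi_x\partial_B\hat F(x,0)).$$

Near $z$, the function $y$ is a continuous selection of these $y^i$. Lemma 4.1 and (9) give the second inclusion in (11).

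For the first, let $V\in\partial_By(z)$. By Lemma 4.1, $V=\nabla y^i(z)$ for an index $i$ such that every neighborhood of $z$ contains a nonempty open set $O$ on which $y=y^i$. Choose $z'\in O$ minimizing the cardinality of

$$J(z')=\{j\in I:F^j(y(z'),z')=0\},$$

and put $x'=(y(z'),z')$. By continuity, $J(z'')\subset J(z')$ for $z''$ near $z'$, and minimality forces equality. Differentiating $F^j(y^i(\cdot),\cdot)=0$ gives

$$M\nabla y^i(z')+N=0$$

for each $[M,N]=\nabla F^j(x')$ with $j\in J(z')$. By Lemma 4.1 and convexity, the same equation holds for all $[M,N]\in\partial F(x')$. Proposition 4.1 now shows that the nonempty set $\pi_z\partial_B\hat y(z',0)$ equals $\{\nabla y^i(z')\}$. Letting $z'\to z$ gives $V\in\pi_z\partial_B\hat y(z,0)$. □

## References

1. Ralph, D., and Xu, H., *Implicit Smoothing and Its Application to Optimization with Piecewise Smooth Equality Constraints*, Journal of Optimization Theory and Applications, Vol. 124, pp. 673–699, 2005.
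2. Clarke, F. H., *On the Inverse Function Theorem*, Pacific Journal of Mathematics, Vol. 64, pp. 97–102, 1976.
3. Fabian, M., Hiriart-Urruty, J. B., and Pauwels, E., *On the Generalized Jacobian of the Inverse of a Lipschitzian Mapping*, Set-Valued and Variational Analysis, Vol. 30, pp. 1443–1451, 2022.
4. Behr, F., and Dolzmann, G., *A Note on Clarke's Generalized Jacobian for the Inverse of Bi-Lipschitz Maps*, Journal of Optimization Theory and Applications, DOI 10.1007/s10957-023-02333-x, 2023.
5. Bolte, J., Le, T., Pauwels, E., and Silveti-Falls, A., *Nonsmooth Implicit Differentiation for Machine Learning and Optimization*, arXiv:2106.04350, 2021.
6. Warga, J., *Fat Homeomorphisms and Unbounded Derivate Containers*, Journal of Mathematical Analysis and Applications, Vol. 81, pp. 545–560, 1981.
7. Fabian, M., and Preiss, D., *On the Clarke's Generalized Jacobian*, Rendiconti del Circolo Matematico di Palermo, Serie II, Supplemento No. 14, pp. 305–307, 1987.
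8. Imbert, C., *Support Functions of the Clarke Generalized Jacobian and of Its Plenary Hull*, Nonlinear Analysis, Vol. 49, pp. 1111–1125, 2002.
9. Xu, M., Dai, Y. H., Liu, X. W., and Wang, B., *Enhanced Barrier-Smoothing Technique for Bilevel Optimization with Nonsmooth Mappings*, arXiv:2408.09661, 2024.
10. Pang, J. S., and Ralph, D., *Piecewise Smoothness, Local Invertibility, and Parametric Analysis of Normal Maps*, Mathematics of Operations Research, Vol. 21, pp. 401–426, 1996.
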